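\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}

\title{Time-varying Flat Outputs and Linearization along Trajectories:\\
A Discrete-time Converse Theorem with a Sharp Period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks how much the linearization of a smooth submersive discrete-time system along a trajectory reveals about its flatness. Kolar, Diwold, Gst\"ottner and Sch\"oberl have shown that a flat system has a flat linearization, where flatness is local and flat outputs may depend on forward-shifts, backward-shifts and the time-step. In the same setting we prove the converse. Flatness is therefore equivalent to a reachability rank condition, and every flat output of the linearized system is the linearization of a flat output of the nonlinear system. We then determine how much time dependence is needed. Around an equilibrium of a time-invariant system whose linearization is reachable with controllability index $\nu$, there are flat outputs of every period $p\geq\nu$. This bound is sharp for every reachable linearization, and for generic systems with $n$ states and $m$ inputs the possible periods are exactly those with $pm\geq n$. Finally, a time-invariant system has a time-invariant flat output, in general on a disconnected domain, along every bounded trajectory whose linearization is reachable in $N$ steps and which stays away from periodic motions of period less than $N$. Two examples are included.
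\end{abstract}

\section{Introduction}

Flat systems, introduced in continuous time by \citet{FLMR95}, are systems whose trajectories can be parameterized freely by a so-called flat output. This property underlies many methods for motion planning and tracking, but it is difficult to recognize. For linear systems, on the other hand, flatness amounts to a rank condition. It is thus natural to ask what the linearization of a system along a trajectory says about the system itself.

In discrete time, the general concept of flatness admits both forward- and backward-shifts of the system variables, see \citet{GM20} and \citet{DKS22}. It was extended to time-varying systems and time-varying flat outputs in \citet{DKS22b} and \citet{KDGS22}. The main theorem of the latter paper is our starting point: the linearization of a flat system along a trajectory is flat, and the linearization of a flat output is a flat output. This gives a necessary condition. Verifiable conditions that are also sufficient are known for two subclasses of time-invariant systems with time-invariant flat outputs, the forward-flat systems \citep{KDS23} and the backward-flat systems \citep{SKS26,KSS26}. The conditions of \citet{Kal22} cover both kinds of shifts, but involve partial differential equations.

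The aim of this contribution is to turn the theorem of \citet{KDGS22} into an equivalence, and to determine the time dependence of the flat output that this requires. All results are local and concern smooth submersive systems with $n$ states and $m$ inputs.
\begin{enumerate}
\item With time-varying flat outputs admitted, a system is flat along a trajectory if and only if its linearization is flat. This is the case if and only if the linearization is reachable in a number of steps $N$ that does not depend on the initial time. Every flat output of the linearization comes from a flat output of the nonlinear system (Theorem~\ref{thm:converse}).
\item Around an equilibrium of a time-invariant system whose linearization is reachable with controllability index $\nu$, flat outputs of every period $p\geq\nu$ exist. For every reachable linearization there is a polynomial system with no shorter period. For a generic linearization with $n>m$ and almost every polynomial perturbation of degree at most $4n^2$, the minimal period is $\lceil n/m\rceil$, and our parameterization uses the smallest possible number of values of the flat output (Theorem~\ref{thm:period}). These lower bounds hold for flat outputs with any finite number of shifts.
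\item For a time-invariant system, the time dependence can be removed along every bounded trajectory that meets the rank condition and stays away from periodic motions of period less than $N$ (Theorem~\ref{thm:invariant}). The restriction on the periods is sharp (Corollary~\ref{cor:orbits}).
\end{enumerate}
We do not characterize the systems with a \emph{time-invariant} flat output around an \emph{equilibrium}. The second result shows that for $\nu\geq2$ this cannot be decided from the linearization at the equilibrium.

Several tools are borrowed. Grouping consecutive inputs so that the state at the end of the group can be assigned is the idea of multirate control, see \citet{GK88} and \citet{MNC92}. The lower bounds are in the spirit of the ruled manifold criterion and the genericity result of \citet{Rou94}, and of the counterpart for forward-flatness in \citet{KSD21}. Ramsey's theorem is used much as in the theory of local algorithms \citep{NS95}, and the third result uses the marker construction of \citet{Kri82}.

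Section~\ref{sec:def} fixes the concept of flatness, and Section~\ref{sec:converse} contains the converse theorem. Periodic and time-invariant flat outputs are treated in Sections~\ref{sec:period} and~\ref{sec:invariant}, and Section~\ref{sec:examples} presents two examples.

\paragraph{Notation}
We write $z=(x,u)$, and $z[a,b]=(z(a),\ldots,z(b))$ for a window of a sequence. Intervals of time-steps are intervals of integers. Superscripts denote components, a bar marks reference values, and $\Delta$ marks linearized quantities. Smooth means $C^\infty$.

\section{Flatness along a Trajectory}\label{sec:def}

We study systems
\begin{equation}\label{eq:sys}
x^+=f(k,x,u),\qquad \dim(x)=n\geq1,\quad\dim(u)=m\geq1,
\end{equation}
with smooth maps $f(k,\cdot)$, near a reference trajectory $\bar z(k)$, $k\in\Z$, which may be an equilibrium. Submersivity, $\rank(\partial_{(x,u)}f)=n$, is assumed along $\bar z$. A \emph{segment} is a window $z[a,b]$ that satisfies \eqref{eq:sys}. The segments near $\bar z[a,b]$ form a manifold with coordinates $(x(a),u[a,b])$, and by submersivity the restriction of segments to a subinterval is a submersion.

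\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{flat along $\bar z$} if there are an integer $q\geq0$, a sequence $\bar y$ in $\R^m$, and for each $k$ smooth maps
\begin{equation}\label{eq:maps}
y(k)=\Phi(k,z[k-q,k+q]),\qquad z(k)=F(k,y[k-q,k+q]),
\end{equation}
which are defined near the reference windows, take $\bar z$ to $\bar y$ and $\bar y$ to $\bar z$, and have the following properties as maps between sequences:
\begin{enumerate}
\item[(i)] $F(y)$ satisfies \eqref{eq:sys} for arbitrary sequences $y$;
\item[(ii)] $F(\Phi(z))=z$ for trajectories $z$ of \eqref{eq:sys};
\item[(iii)] $\Phi(F(y))=y$ for arbitrary sequences $y$.
\end{enumerate}
At a given time-step each of these identities involves finitely many variables, and it is required near their reference values. We call $\Phi$ a \emph{flat output} and $F=(F_x,F_u)$ its \emph{parameterization}.
\end{defn}

This is the one-to-one correspondence of trajectories used in \citet[Section~2]{KDGS22}. The form given there is obtained by delaying $y$ by $q$ steps, so that $F$ contains only forward-shifts, and by eliminating the redundant arguments of $\Phi$ with \eqref{eq:sys}. Note that $q$ does not depend on $k$, and that by (ii) and (iii) the germs of $F$ are determined by $\Phi$.

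If $f$ and $\bar z$ are $p$-periodic in $k$, we say that a flat output has \emph{period $p$} if the maps \eqref{eq:maps} are $p$-periodic in $k$. A flat output is \emph{time-invariant} if $\Phi$ and $F$ are single smooth maps, independent of $k$, on open sets that contain all reference windows.

We shall need the following consequence of (ii):
\begin{enumerate}
\item[(iv)] for all $a\leq b$, the map $y[a-q,b+q]\mapsto z[a,b]$ given by $F$ is, at the reference point, a submersion into the manifold of segments.
\end{enumerate}
Indeed, extending a segment smoothly to $[a-2q,b+2q]$ and applying $\Phi$ gives a local right inverse through the reference point.

\section{Flatness of the Nonlinear System}\label{sec:converse}

The linearization of \eqref{eq:sys} along $\bar z$ is
\begin{equation}\label{eq:lin}
\Delta x^+=A(k)\Delta x+B(k)\Delta u,\qquad
A(k)=\partial_xf(k,\bar z(k)),\quad B(k)=\partial_uf(k,\bar z(k)).
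\end{equation}
Its flat outputs and parameterizations are understood to be linear, so that (i)--(iii) hold globally. By submersivity, every segment of \eqref{eq:lin} extends to a trajectory. The Jacobian matrix of $x(k+\ell)$ with respect to $u[k,k+\ell-1]$ is the reachability matrix
\[
R(k,\ell)=\bigl[\,A(k+\ell-1)\cdots A(k+1)B(k),\ \ldots,\ B(k+\ell-1)\,\bigr].
\]
For $\ell\geq N$, the last $Nm$ columns of $R(k,\ell)$ form $R(k+\ell-N,N)$.

\begin{thm}\label{thm:converse}
With flatness as in Definition~\ref{def:flat}, the following are equivalent:
\begin{enumerate}
\item[(a)] The system \eqref{eq:sys} is flat along $\bar z$.
\item[(b)] The linearized system \eqref{eq:lin} is flat.
\item[(c)] There is an $N\geq1$ such that $\rank R(k,N)=n$ for all $k$.
\end{enumerate}
In this case, every flat output of \eqref{eq:lin} and its parameterization are the linearizations of a flat output of \eqref{eq:sys} and its parameterization.
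\end{thm}

The proof rests on a flat output that consists only of state and input components.

\begin{lem}\label{lem:block}
Let $(k_i)_{i\in\Z}$ be a strictly increasing sequence of time-steps with bounded gaps $\ell_i=k_{i+1}-k_i$ and $\rank R(k_i,\ell_i)=n$. Put $U_i=u[k_i,k_{i+1}-1]$. Choose $n$ independent columns of $R(k_i,\ell_i)$, and let $W_iU_i$ be the $\ell_im-n$ components of $U_i$ that belong to the other columns. Then
\begin{equation}\label{eq:block}
Y_i=y[k_i,k_{i+1}-1]:=(x(k_i),W_iU_i)\in\R^{\ell_im},\qquad i\in\Z,
\end{equation}
defines a flat output along $\bar z$. For $k_i\leq k<k_{i+1}$, the parameterization of $z(k)$ involves at most $n+\ell_im$ scalar values of $y$.
\end{lem}

\begin{proof}
By the choice of $W_i$, the map
\begin{equation}\label{eq:H}
H_i:(x(k_i),U_i)\mapsto(x(k_i),W_iU_i,x(k_{i+1})),
\end{equation}
with $x(k_{i+1})$ computed from \eqref{eq:sys}, has a regular Jacobian matrix at the reference point. Hence it is a local diffeomorphism. Given a sequence $y$, let $\xi_i$ denote the first $n$ entries of $Y_i$. Define $F$ by
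\[
(x(k_i),U_i)=H_i^{-1}(Y_i,\xi_{i+1}),
\]
and compute the states between $k_i$ and $k_{i+1}$ from \eqref{eq:sys}. The $i$-th block then leads from $\xi_i$ to $\xi_{i+1}$, where the next block starts. This proves (i). The identities (ii) and (iii) follow from $H_i^{-1}\circ H_i=\mathrm{id}$ and $H_i\circ H_i^{-1}=\mathrm{id}$. Both maps have the form \eqref{eq:maps} with $q=2\max_i\ell_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
The implication (a)$\Rightarrow$(b) is the theorem of \citet{KDGS22}: differentiating (i)--(iii) shows that $\Delta\Phi$ is a flat output of \eqref{eq:lin} with parameterization $\Delta F$.

Assume (b), and put $N=2q+1$. Given $k$ and $\xi\in\R^n$, take a trajectory of \eqref{eq:lin} with $\Delta x(k+N)=\xi$, and replace its flat output by zero at all time-steps up to $k+q$. The parameterization then gives a trajectory with $\Delta x(k)=0$ and $\Delta x(k+N)=\xi$. Thus (c) holds. The implication (c)$\Rightarrow$(a) is Lemma~\ref{lem:block} with $k_i=iN$.

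For the last assertion, let $(\Phi_0,F_0)$ be the pair from Lemma~\ref{lem:block}, with reference sequence $\bar y_0$. Let $L$ be any flat output of \eqref{eq:lin}, with parameterization $G$. The linear maps of sequences
\[
T=L\circ\Delta F_0,\qquad T'=\Delta\Phi_0\circ G
\]
use windows of bounded length. Since both $(L,G)$ and $(\Delta\Phi_0,\Delta F_0)$ satisfy (i)--(iii), we have $TT'=T'T=\mathrm{id}$. Therefore
\begin{equation}\label{eq:lift}
\Phi(z)=T(\Phi_0(z)-\bar y_0),\qquad F(y)=F_0(\bar y_0+T'y)
\end{equation}
satisfy (i)--(iii) for \eqref{eq:sys}. Finally, $\Delta F=\Delta F_0\,\Delta\Phi_0\,G=G$, and $\Delta\Phi=L\,\Delta F_0\,\Delta\Phi_0$ equals $L$ on the trajectories of \eqref{eq:lin}.
\end{proof}

\begin{rem}
Under uniform hypotheses the neighborhoods are uniform. Suppose that the first and second derivatives of $f(k,\cdot)$ are bounded independently of $k$ on balls of a fixed radius around $\bar z(k)$, and that $R(k,N)R(k,N)^T$ is uniformly positive definite. Take $k_i=iN$ and choose in Lemma~\ref{lem:block} the columns of a minor of largest modulus. By the Cauchy--Binet formula, the Jacobian determinants of the $H_i$ at the reference points are bounded away from zero. The inverse function theorem then applies with constants independent of $i$, so the correspondence holds for all trajectories in a tube of fixed width around $\bar z$.
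\end{rem}

\begin{rem}
The formal definition in \citet{KDGS22} explicitly asks only for (ii). The equivalence of (a)--(c) also holds with this reading, because (ii) passes to the linearization and already implies (c). To see this, suppose that $\rank R(a,N)<n$. Take a row $\lambda(a+N)\neq0$ that annihilates $R(a,N)$, and put $\lambda(k)=\lambda(k+1)A(k)$ for $a\leq k<a+N$. Then $\lambda(k+1)B(k)=0$. Hence $\lambda(k)\neq0$ by submersivity, and $\lambda(k)\Delta x(k)$ is constant on $[a,a+N]$. By (ii), the windows $\Delta y[a-q,a+N+q]$ that arise from trajectories form a space of dimension at least $n+(N+1)m$, that is, of codimension at most $2qm-n$. The linear forms $\lambda(k)\Delta F_x(k,\cdot)$ with $k=a+i(2q+1)\in[a,a+N]$ agree on this space. They are nonzero and involve disjoint sets of variables. Thus $\lfloor N/(2q+1)\rfloor\leq2qm-n$, which bounds $N$ independently of $a$.
\end{rem}

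\section{Periodic Flat Outputs}\label{sec:period}

The flat output \eqref{eq:block} depends on $k$ even for a time-invariant system
\begin{equation}\label{eq:ti}
x^+=f(x,u).
\end{equation}
The objective of this section is to show that this dependence is in general unavoidable, and to find the best period. The controllability index of a reachable pair $(A,B)$ is the smallest $\nu$ with $\rank[B,\ldots,A^{\nu-1}B]=n$. Let $\mathcal P$ be the vector space of polynomial maps $\R^{n+m}\to\R^n$ of degree at most $4n^2$ without constant and linear terms.

\begin{thm}\label{thm:period}
Let $f(0,0)=0$, and let the linearization $(A,B)$ of \eqref{eq:ti} at the origin be reachable with controllability index $\nu$. Around the origin the following holds.
\begin{enumerate}
\item[(a)] The system has flat outputs of every period $p\geq\nu$, and any time-invariant flat output of $(A,B)$ can be prescribed as their linearization. There is also a flat output of period $\nu$ for which every $F(k,\cdot)$ involves at most $n+\nu m$ scalar values of $y$.
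\item[(b)] There is a polynomial system with the same linearization $(A,B)$ that has no flat output of any period $p<\nu$.
\item[(c)] Suppose that $\nu\geq2$ and that $[B,\ldots,A^{\nu-2}B]$ has full column rank, so that $\nu=\lceil n/m\rceil$. Then for Lebesgue almost every $P\in\mathcal P$, the system $x^+=f(x,u)+P(x,u)$ has a flat output of period $p$ if and only if $pm\geq n$. Moreover, for each of its flat outputs, periodic or not, some $F_x(k,\cdot)$ involves at least $n+\nu m$ scalar values of $y$.
\end{enumerate}
\end{thm}

For $n>m$, the hypothesis of (c) holds for an open and dense set of pairs $(A,B)$. For $n\leq m$, a generic pair has $\nu=1$, and all periods occur by (a). The lower bounds are obtained from the following obstruction.

\begin{defn}
A \emph{rectangle of length} $\ell\geq1$ of \eqref{eq:ti} consists of smooth maps $z_i=(x_i,u_i)$, $0\leq i<\ell$, and $x_\ell$ of two real variables $(s,t)$ near $(0,0)$ with the following properties:
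\begin{itemize}
\item $x_{i+1}=f(z_i)$ for $0\leq i<\ell$;
\item $x_0$ does not depend on $t$, and $x_\ell$ does not depend on $s$;
\item every $z_i$ is an immersion at $(0,0)$, and the points $z_i(0,0)$ are nonzero and pairwise distinct.
\end{itemize}
\end{defn}

We first show that generic systems have no short rectangles, and then that short periods force short rectangles.

\begin{lem}\label{lem:generic}
Let $f$ be smooth on an open set $\Omega\subset\R^{n+m}$. For almost every $P\in\mathcal P$, the system $x^+=(f+P)(x,u)$ has no rectangle whose length satisfies $\ell m<n$.
\end{lem}

\begin{proof}
Fix such an $\ell$ and put $d=4n-1$. The polynomials of degree at most $d$ form a space of dimension $4n$ in one variable, and of dimension $c=2n(4n+1)$ in two variables. Let $J$ be the set of tuples of polynomial maps
\[
x_0(s),\quad x_1(s,t),\ldots,x_{\ell-1}(s,t),\quad x_\ell(t),\quad u_0(s,t),\ldots,u_{\ell-1}(s,t)
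\]
of degree at most $d$ that have the third property of a rectangle and satisfy $z_i(0,0)\in\Omega$. It is an open subset of a vector space of dimension
\begin{equation}\label{eq:count}
8n^2+\bigl((\ell-1)n+\ell m\bigr)c\ \leq\ 8n^2-c+\ell nc\ <\ \ell nc .
\end{equation}
Let $E:J\times\mathcal P\to\R^{\ell nc}$ be the smooth map that gives the Taylor polynomials of degree $d$ at $(0,0)$ of
\[
x_{i+1}-(f+P)(z_i),\qquad 0\leq i<\ell .
\]

The map $E$ is affine in $P$, and we claim that its linear part is onto. Since $z_i$ is an immersion, it has a local left inverse. Hence every Taylor polynomial of $P\circ z_i$ can be produced by a suitable $d$-jet of $P$ at $z_i(0,0)$. It remains to prescribe these $\ell$ jets simultaneously, together with the zero $d$-jet at the origin. For each of these $\ell+1$ distinct points, take a product of $\ell$ affine functions that vanishes at the other points but not at this one. Its $(d+1)$-th power, multiplied by a suitable polynomial map of degree at most $d$, has the required $d$-jet at this point and zero $d$-jets at the others. The sum of these maps has degree at most $\ell(d+1)+d<4n^2$, because $\ell+1\leq n$. So it lies in $\mathcal P$, and the claim follows.

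Thus $E$ is a submersion. By \eqref{eq:count}, $E^{-1}(0)$ is empty or a manifold of dimension less than $\dim\mathcal P$, and its projection to $\mathcal P$ has measure zero. If $f+P$ has a rectangle of length $\ell$, then its Taylor polynomials show that $P$ lies in this projection.
\end{proof}

The next lemma uses only the parameterization, and $y$ may have any number $\mu$ of components. This will allow us to apply it to a subsystem.

\begin{lem}\label{lem:peak}
Let $\nu\geq2$, and suppose that \eqref{eq:ti} has no rectangle of length less than $\nu$. Let $\bar z$ be a trajectory along which $R(k,\nu-1)$ has full column rank for all $k$. Let $z(k)=F(k,y[k-q,k+q])$, with $y(k)\in\R^\mu$, be smooth maps that take the zero sequence to $\bar z$ and satisfy (i) and (iv). Then some $F_x(k,\cdot)$ involves at least $n+\nu m$ scalar values of $y$. If $F$ is $p$-periodic in $k$, then $p\geq\nu$.
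\end{lem}

\begin{proof}
\emph{Step 1: Choice of a point.} If $F$ is not assumed periodic, put $p=1$ in this step. Fix a finite interval $I$ with more than $2\mu(2q+1)^2$ elements. Cover $I$, enlarged by $q$ steps on both sides, by $h$ consecutive intervals of length $p$. The values of $y$ on these intervals form a point of $(\R^{p\mu})^h$. Choose an open ball $O\subset\R^{p\mu}$ around $0$ so small that on $O^h$
\begin{itemize}
\item $F$ defines a submersion into the manifold of segments on $I$, and
\item along the image segments, $R(i,j-i)$ has full column rank for all $i<j$ in $I$ with $j-i<\nu$.
\end{itemize}
The second requirement can be met because, along $\bar z$, the matrix $R(i,j-i)$ consists of columns of $R(j-\nu+1,\nu-1)$.

For $k\in I$ and $y\in O^h$, let $S_k(y)$ be the set of scalar coordinates $s$ of $O^h$ with $\partial_sx(k)\neq0$ at $y$. These sets are nonempty and contain only coordinates that belong to the time-steps $[k-q,k+q]$. They are locally constant outside the boundaries of finitely many open sets, hence on an open dense set. The segments whose points are nonzero and pairwise distinct are open and dense, since the inputs are free coordinates. The same is true of their preimage under a submersion. So there is an open dense set $D\subset O^h$ on which all $S_k$ are locally constant and the points $z(k)$, $k\in I$, are nonzero and pairwise distinct. In Steps 2 and 3, $y$ is an arbitrary point of $D$.

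\emph{Step 2: Two excluded patterns.} Let $i<j$ be in $I$ with $j-i<\nu$. We claim:
\begin{enumerate}
\item[(A)] If $i<l<j$, then $S_l\subset S_i\cup S_j$.
\item[(B)] There is no pair of coordinates
\[
s\in(S_i\cap\dots\cap S_{j-1})\setminus S_j,\qquad t\in(S_{i+1}\cap\dots\cap S_j)\setminus S_i .
\]
\end{enumerate}
By (i), every partial derivative $\partial_sz$ solves the equations linearized along the segment $F(y)$. Since $R(i,j-i)$ has full column rank, a solution whose states at $i$ and $j$ vanish is zero in between. This proves (A).

Suppose that $s,t$ are as in (B). They are distinct. Vary only these two coordinates around $y$. As the $S_k$ are locally constant, $x(i)$ does not depend on $t$ and $x(j)$ does not depend on $s$. We show that $z(l)$ is an immersion for $i\leq l<j$. Let $\alpha\,\partial_sz(l)=\beta\,\partial_tz(l)$ at $y$.

If $l=i$, the state components give $\alpha=0$. Then $\beta\,\partial_tz(i)=0$, hence $\beta\,\partial_tx(i+1)=0$, and so $\beta=0$. If $l>i$, the sequence that equals $\beta\,\partial_tz$ before $l$ and $\alpha\,\partial_sz$ from $l$ on solves the linearized equations, and its states at $i$ and $j$ vanish. Thus $\alpha\,\partial_sx(l)=\beta\,\partial_tx(l)=0$, and again $\alpha=\beta=0$. We have obtained a rectangle of length $j-i<\nu$. This contradiction proves (B).

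\emph{Step 3: Existence of a long peak.} By (B) with $j=i+1$, one of any two consecutive sets $S_k$, $S_{k+1}$ contains the other. Call a pair $(i,j)$ in $I$ with $j\geq i+2$ a \emph{peak} if
\[
S_i\subsetneq S_{i+1}=\dots=S_{j-1}\supsetneq S_j .
\]
If there were no peak, the sets $S_k$ would first decrease and then increase. Since $1\leq|S_k|\leq\mu(2q+1)$, the interval $I$ would split into at most $2\mu(2q+1)$ intervals on which $S_k$ is constant. Each of them has at most $2q+1$ elements, because $S_k\cap S_{k+2q+1}=\emptyset$. This contradicts the choice of $I$.

So let $(i,j)$ be a peak, put $S=S_{i+1}$, and choose $s\in S\setminus S_j$ and $t\in S\setminus S_i$. If $j-i<\nu$, then (A) gives $s\in S_i$ and $t\in S_j$, which contradicts (B). Hence
\begin{equation}\label{eq:peak}
j-i\geq\nu .
\end{equation}
The Jacobian matrix of $x[i,j]$ with respect to $y$ has rank $n+(j-i)m$. Indeed, $F$ defines a submersion, and $x[i,j]$ is an immersion in the coordinates $(x(i),u[i,j-1])$ because $\partial_uf$ has full column rank. All columns of this matrix outside $S$ vanish. Therefore $|S|\geq n+\nu m$, which is the first assertion. Since $I$ is fixed and $O$ can be arbitrarily small, it holds even for the germ of some $F_x(k,\cdot)$.

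\emph{Step 4: The period.} Now let $F$ be $p$-periodic. We construct a point $y^*\in D$ with
\begin{equation}\label{eq:per}
|S_{k+p}(y^*)|=|S_k(y^*)|\qquad\text{whenever }k,k+p\in I .
\end{equation}
Ramsey's theorem \citep{Ram30} states that, for a given $h$ and a given finite number of colors, there is an $M$ with the following property: for every coloring of the $h$-element subsets of $\{1,\ldots,M\}$, some subset with $h+1$ elements has all its $h$-element subsets of one color. We use as colors the possible values of the vector $(|S_k|)_{k\in I}$.

Choose $c_1,\ldots,c_M\in O$ such that $(c_{a_1},\ldots,c_{a_h})\in D$ for all $a_1<\dots<a_h$. This is possible, since these are finitely many open dense conditions on $O^M$. Color $\{a_1,\ldots,a_h\}$ by the vector $(|S_k|)_{k\in I}$ at this point. We obtain $a_1<\dots<a_{h+1}$ such that
\[
y^*=(c_{a_1},\ldots,c_{a_h})\qquad\text{and}\qquad y^{**}=(c_{a_2},\ldots,c_{a_{h+1}})
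\]
have the same color. For $k,k+p\in I$, the window of $y^{**}$ around $k$ is the window of $y^*$ around $k+p$. By periodicity of $F$ we get $|S_{k+p}(y^*)|=|S_k(y^{**})|=|S_k(y^*)|$, which is \eqref{eq:per}.

Take a peak $(i,j)$ at $y^*$. If $p<\nu$, then $i<i+p<j$ by \eqref{eq:peak}. Hence $|S_{i+p}|>|S_i|$, in contradiction to \eqref{eq:per}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:period}]
For (a), apply Lemma~\ref{lem:block} with $k_i=ip$ and the same matrix $W_i$ in all blocks. The resulting flat output has period $p$, and for $p=\nu$ it satisfies the stated bound. If $L$ and $G$ are time-invariant, then \eqref{eq:lift} has period $p$ as well.

For (c), note that $(\nu-1)m<n\leq\nu m$. By Lemma~\ref{lem:generic}, for almost every $P$ there is no rectangle of length less than $\nu$. The perturbation does not change $(A,B)$, and subtracting $\bar y$ from a flat output does not affect its periodicity. So Lemma~\ref{lem:peak} gives both lower bounds, and (a) gives the periods $p\geq\nu$.

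For (b), we may assume $\nu\geq2$. An invertible linear state transformation and an invertible linear feedback do not affect the periods of flat outputs. They bring $(A,B)$ into Brunovsk\'y normal form \citep{Bru70}, which consists of decoupled single-input shift chains, the longest of length $\nu$, and possibly of unused inputs. Apply Lemma~\ref{lem:generic} to one chain of length $\nu$, regarded as a system with $\nu$ states and one input. This gives a polynomial perturbation of that chain, in its own variables, without rectangles of length less than $\nu$. Leave the other chains unchanged. Suppose that the complete system has a flat output of period $p$, normalized to $\bar y=0$. The components of its parameterization that belong to the perturbed chain satisfy (i) and (iv) for that chain. Lemma~\ref{lem:peak} with $\mu=m$ yields $p\geq\nu$.
\end{proof}

The case $p=1$ of (c) says that generic systems with $n>m$ have no time-invariant flat output around an equilibrium, however many forward- and backward-shifts are allowed. For $m=1$ this case also follows from \citet[Theorem~1]{DKS22}, by which single-input systems with such a flat output are static feedback linearizable.

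\section{Time-invariant Flat Outputs}\label{sec:invariant}

At an equilibrium, the explicit time dependence tells the flat output where the blocks of Lemma~\ref{lem:block} begin. We now show that along many other trajectories this information can be read from the trajectory itself.

\begin{thm}\label{thm:invariant}
Let $\bar z$ be a bounded trajectory of the time-invariant system \eqref{eq:ti} with $\rank R(k,N)=n$ for all $k$. Suppose that there are an integer $K\geq0$ and an $\varepsilon>0$ such that
\begin{equation}\label{eq:aper}
\max_{0\leq l\leq K}|\bar z(k+d+l)-\bar z(k+l)|\geq\varepsilon
\qquad\text{for all }k\in\Z\text{ and }1\leq d<N .
\end{equation}
Then the system has a time-invariant flat output along $\bar z$.
\end{thm}

By compactness, \eqref{eq:aper} means that no pointwise limit of time-shifts of $\bar z$ has a period less than $N$.

\begin{proof}
\emph{Step 1: Locating the blocks.} Choose a grid of open cubes of diameter less than $\varepsilon$ in $\R^{n+m}$ whose faces avoid the countably many points $\bar z(k)$. Keep the finitely many cubes that contain such a point. For a sequence $z$ with values in these cubes, let the color of $k$ be the list of the cubes that contain $z(k),\ldots,z(k+K)$. Number the colors $1,\ldots,C$. In the stages $c=1,\ldots,C$, mark every time-step of color $c$ that has distance at least $N$ from all time-steps marked in earlier stages. By induction on the stage, whether $k$ is marked is a locally constant function of $z[k-CN,k+CN+K]$, and this function does not depend on $k$.

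Along $\bar z$, distinct time-steps of equal color have distance at least $N$ by \eqref{eq:aper}. So the same holds for distinct marked time-steps. Moreover, every time-step has distance less than $N$ from a marked one. The marks therefore form a sequence $(k_i)_{i\in\Z}$ with gaps $N\leq\ell_i\leq2N-1$, and $\rank R(k_i,\ell_i)=n$.

\emph{Step 2: Choosing the local inverses.} For each $\ell\in[N,2N-1]$, let $Z_\ell\subset\R^{n+\ell m}$ be the countable set of points $(\bar x(k_i),\bar U_i)$ with $\ell_i=\ell$. Around each of them choose an open ball whose boundary avoids $Z_\ell$ and on which the map \eqref{eq:H}, with a suitable selection matrix, is a diffeomorphism onto its image. Enumerate these balls, and remove from each one the closures of its finitely many predecessors. This gives disjoint open sets that cover $Z_\ell$. Denote the sets obtained for all $\ell$ by $O_a$, with $a$ in a countable index set. Each comes with a length, a selection matrix and a diffeomorphism $H^{(a)}$.

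Let $y_0$ be the flat output \eqref{eq:block} for the marked time-steps, where each block uses the selection matrix of the set $O_a$ that contains $(x(k_i),U_i)$. The index $a$ of the block containing $k$ and the position $k-k_i$ are locally constant functions of a window of $z$ of fixed length. These functions do not depend on $k$, and they are defined on an open set that contains all reference windows. Thus $y_0$ is given by a single smooth map.

\emph{Step 3: Making the parameterization time-invariant.} Choose $\rho>\sup_k|\bar z(k)|$ and consider only values $|z(k)|<\rho$. Then all components of $y_0$ lie in $(-\rho,\rho)$. Encode the pairs (index, position) injectively by integers, let $\kappa(k)$ be the code at time $k$, and put
\[
y^1(k)=y_0^1(k)+2\rho\,\kappa(k),\qquad y^j(k)=y_0^j(k)\quad(j\geq2).
\]
This is again a single smooth map $\Phi$. The intervals $(2\rho\kappa-\rho,2\rho\kappa+\rho)$ are disjoint, so $y(k)$ determines $\kappa(k)$ as a locally constant function, and hence determines $y_0(k)$.

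Define $F$ as follows. Read the index $a$ and the position from $y(k)$, which gives $k_i$ and $k_{i+1}$ relative to $k$. Form $(Y_i,\xi_{i+1})$ from the values of $y_0$, apply the inverse of $H^{(a)}$, and iterate \eqref{eq:ti} up to time $k$. This rule does not depend on $k$, uses a window of fixed length, and is smooth on an open set that contains all reference windows. Near the reference windows the codes are constant. There $\Phi$ and $F$ agree with the maps of Lemma~\ref{lem:block} up to additive constants in $y$, so (i)--(iii) hold.
\end{proof}

The domains constructed here are in general disconnected, and they need not contain a tube of fixed width around $\bar z$. For a periodic trajectory there are only finitely many reference windows, so such a tube exists. In this case the result is sharp.

\begin{cor}\label{cor:orbits}
Under the hypotheses of Theorem~\ref{thm:period}(c), for almost every $P\in\mathcal P$ there is a neighborhood $V$ of the origin with the following property. Along a periodic trajectory in $V$ with least period $p$, the system $x^+=(f+P)(x,u)$ has a time-invariant flat output if and only if $pm\geq n$.
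\end{cor}

\begin{proof}
Take $P$ as in Lemma~\ref{lem:generic}. Choose $V$ so small that, along trajectories in $V$, $R(k,\nu)$ has rank $n$ and $R(k,\nu-1)$ has full column rank. If $p\geq\nu$, then \eqref{eq:aper} holds with $N=\nu$, $K=p-1$ and some $\varepsilon>0$, and Theorem~\ref{thm:invariant} applies. Conversely, for a time-invariant flat output the sequence $\bar y$ has period $p$. After subtracting it, the parameterization is $p$-periodic, and Lemma~\ref{lem:peak} gives $p\geq\nu$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example applies the rank condition, and the second one the lower bounds.

\subsection{A System with Singular Trajectories}

The system
\[
x^{1,+}=x^1+u^1,\qquad x^{2,+}=x^2+u^2,\qquad x^{3,+}=x^3+u^1u^2
\]
is taken from \citet{KDGS22}. The parameterization given there is singular whenever $u^1$ takes the same value at two consecutive time-steps. Here $A(k)$ is the identity matrix, and $B(k)$ has the columns $(1,0,\bar u^2(k))^T$ and $(0,1,\bar u^1(k))^T$. So $R(k,N)$ has rank $3$ unless $\bar u$ is constant on $[k,k+N-1]$. By Theorem~\ref{thm:converse}, the system is flat along a trajectory if and only if the intervals on which the input is constant have bounded length.

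For instance, let $\bar u$ repeat the values $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$, starting at $k=0$. Lemma~\ref{lem:block} with $k_i=2i$ gives the flat output
\[
y(2i)=(x^1(2i),x^2(2i)),\qquad y(2i+1)=(x^3(2i),u^1(2i)).
\]
The quantities $e=x(2i+2)-x(2i)$ and $w=u^1(2i)$ can be read from $y$, and the remaining inputs are
\[
u^1(2i+1)=e^1-w,\qquad u^2(2i+1)=\frac{e^3-we^2}{e^1-2w},\qquad u^2(2i)=e^2-u^2(2i+1).
\]
The denominator equals $\pm2$ along the reference trajectory. Since this trajectory has least period $4$, Theorem~\ref{thm:invariant} with $N=2$ also provides a time-invariant flat output.

\subsection{A System with Minimal Period Two}

The system
\[
x^{1,+}=x^2+x^1u,\qquad x^{2,+}=u
\]
has a reachable linearization at the origin, with $\nu=2$. A flat output of period $2$ is $y(2i)=x^1(2i)$, $y(2i+1)=x^2(2i)$. With $y_l=y(2i+l)$, its parameterization reads
\begin{gather*}
x(2i)=(y_0,y_1),\qquad u(2i+1)=y_3,\\
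x^1(2i+1)=\frac{y_1+y_0y_2}{1+y_0y_3},\qquad
x^2(2i+1)=u(2i)=\frac{y_2-y_1y_3}{1+y_0y_3}.
\end{gather*}
Suppose that there were a rectangle of length $1$. Then $x$ depends only on $s$, and $u=x^{2,+}$ depends only on $t$. The immersion property gives $\partial_sx(0)\neq0$ and $\partial_tu(0)\neq0$. Since $x^{1,+}$ does not depend on $s$, we have $\partial_sx^2(0)+u(t)\,\partial_sx^1(0)=0$ for all small $t$. This forces $\partial_sx(0)=0$, a contradiction. By Lemma~\ref{lem:peak}, the system has no time-invariant flat output around the origin. Moreover, for every flat output some state depends on at least four of its values, as in the formulas above.

\section{Conclusion}

When flat outputs may depend on the time-step, local flatness of a smooth submersive discrete-time system is equivalent to flatness of its linearization, and hence to a rank condition. All flat outputs of the linearized system are then linearizations of nonlinear ones. Around an equilibrium of a time-invariant system with reachable linearization, the controllability index is the smallest period that the linearization can guarantee, and it is the exact minimal period for generic systems. Along bounded trajectories that meet the rank condition and stay away from short periodic motions, time-invariant systems need no explicit time dependence at all.

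\begin{thebibliography}{99}

\bibitem[Brunovsk\'y(1970)]{Bru70}
Brunovsk\'y, P. (1970). A classification of linear controllable systems. \emph{Kybernetika}, 6, 173--188.

\bibitem[Diwold et~al.(2022a)]{DKS22}
Diwold, J., Kolar, B., and Sch\"oberl, M. (2022a). A trajectory-based approach to discrete-time flatness. \emph{IEEE Control Systems Letters}, 6, 289--294.

\bibitem[Diwold et~al.(2022b)]{DKS22b}
Diwold, J., Kolar, B., and Sch\"oberl, M. (2022b). Flatness analysis for the sampled-data model of a single mast stacker crane. arXiv:2206.12350.

\bibitem[Fliess et~al.(1995)]{FLMR95}
Fliess, M., L\'evine, J., Martin, P., and Rouchon, P. (1995). Flatness and defect of non-linear systems: introductory theory and examples. \emph{International Journal of Control}, 61(6), 1327--1361.

\bibitem[Grizzle and Kokotovi\'c(1988)]{GK88}
Grizzle, J.W. and Kokotovi\'c, P.V. (1988). Feedback linearization of sampled-data systems. \emph{IEEE Transactions on Automatic Control}, 33(9), 857--859.

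\bibitem[Guillot and Mill\'erioux(2020)]{GM20}
Guillot, P. and Mill\'erioux, G. (2020). Flatness and submersivity of discrete-time dynamical systems. \emph{IEEE Control Systems Letters}, 4(2), 337--342.

\bibitem[Kaldm\"ae(2022)]{Kal22}
Kaldm\"ae, A. (2022). Algebraic necessary and sufficient condition for difference flatness. \emph{International Journal of Control}, 95(9), 2307--2314.

\bibitem[Kolar et~al.(2021)]{KSD21}
Kolar, B., Sch\"oberl, M., and Diwold, J. (2021). Differential-geometric decomposition of flat nonlinear discrete-time systems. \emph{Automatica}, 132. arXiv:1907.00596.

\bibitem[Kolar et~al.(2022)]{KDGS22}
Kolar, B., Diwold, J., Gst\"ottner, C., and Sch\"oberl, M. (2022). Discrete-time flatness and linearization along trajectories. arXiv:2210.09247.

\bibitem[Kolar et~al.(2023)]{KDS23}
Kolar, B., Diwold, J., and Sch\"oberl, M. (2023). Necessary and sufficient conditions for difference flatness. \emph{IEEE Transactions on Automatic Control}, 68(3). arXiv:1909.02868.

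\bibitem[Kolar et~al.(2026)]{KSS26}
Kolar, B., Schrotshamer, J., and Sch\"oberl, M. (2026). A geometric characterization of backward-flat nonlinear discrete-time systems. arXiv:2612.13286.

\bibitem[Krieger(1982)]{Kri82}
Krieger, W. (1982). On the subsystems of topological Markov chains. \emph{Ergodic Theory and Dynamical Systems}, 2, 195--202.

\bibitem[Monaco and Normand-Cyrot(1992)]{MNC92}
Monaco, S. and Normand-Cyrot, D. (1992). An introduction to motion planning under multirate digital control. In \emph{Proceedings 31st IEEE Conference on Decision and Control}, 1780--1785.

\bibitem[Naor and Stockmeyer(1995)]{NS95}
Naor, M. and Stockmeyer, L. (1995). What can be computed locally? \emph{SIAM Journal on Computing}, 24(6), 1259--1277.

\bibitem[Ramsey(1930)]{Ram30}
Ramsey, F.P. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society}, 30, 264--286.

\bibitem[Rouchon(1994)]{Rou94}
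Rouchon, P. (1994). Necessary condition and genericity of dynamic feedback linearization. \emph{Journal of Mathematical Systems, Estimation, and Control}, 4(2).

\bibitem[Schrotshamer et~al.(2026)]{SKS26}
Schrotshamer, J., Kolar, B., and Sch\"oberl, M. (2026). Testing backward-flatness of nonlinear discrete-time systems. arXiv:2602.08385.

\end{thebibliography}

\end{document}
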